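# Convergence and Uniform Reward Control of Asynchronous Imitation Dynamics Beyond Opponent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who copy their highest-earning neighbor can be steered to a desired strategy by a uniform payoff reward. The optimal reward is known to be easy to compute when the agents are opponent coordinating. We determine what happens in the other two-strategy games. The agents update asynchronously, sum their payoffs, and share a matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $a\ne b$ and $c\ne d$ that satisfies a mild sign condition, met by all positive matrices. First, we characterize the matrices for which every network reaches an equilibrium. This class is strictly larger than the opponent-coordinating one, and for every matrix outside it some network cannot equilibrate under any activation sequence. Second, for every fixed rational matrix that is not opponent coordinating, finding the optimal uniform reward from a given initial state is PSPACE-complete. Third, if $c>d>0$, the optimal reward can be approximated in polynomial time within the factor $c/d$ plus an additive constant, and every smaller factor is PSPACE-hard. If $c>d=0$, every constant factor is PSPACE-hard. When $a>b$ and $c>d$, as in the prisoner's dilemma and the snowdrift game, hardness holds even for networks that start at an equilibrium.

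## I. Introduction

Imitating the most successful neighbor is a basic model of how behavior spreads through a network [1]. A planner who wants such a population to adopt a strategy can reward those who play it. The planner then needs to know whether the population will settle, and how large the reward must be.

Both questions have been answered for *opponent-coordinating* agents, who earn more when an opponent matches their strategy. Ramazi, Riehl and Cao [2] proved that every network of such agents equilibrates, and gave classes of networks of other agents that do not. Riehl, Ramazi and Cao [3] showed that opponent-coordinating networks respond monotonically to rewards offered at an equilibrium, and used this to compute the optimal uniform reward. They left control of non-coordinating agents as an open direction. That case includes the prisoner's dilemma and the snowdrift game.

Later work treats mixed update rules under coordination assumptions [4], [5], and well-mixed populations [6]. For synchronous updates, social dilemmas admit arbitrarily long periodic orbits [7], and Chatterjee, Ibsen-Jensen, Jecker and Svoboda [8] proved that predicting the spatial prisoner's dilemma is PSPACE-hard. In those two results all agents share a clock, which an asynchronous network does not have.

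In this paper we answer both questions for homogeneous populations, for every payoff matrix that is admissible in the sense of Definition 1. Theorem 1 gives explicit inequalities that hold exactly when every network equilibrates. Opponent coordination turns out not to be necessary for this. For control it is the exact boundary: by Theorem 2, finding the optimal uniform reward from a given state takes polynomial time for opponent-coordinating matrices and is PSPACE-complete for every other rational admissible matrix. Theorem 3 gives the best approximation factor. In a prisoner's dilemma with positive payoffs, it is the ratio of the temptation payoff to the punishment payoff, unless P = PSPACE.

The hardness proofs must work even for games in which every network equilibrates, so they cannot use a perpetual oscillator as a clock. They use a terminating circuit in which every change is acknowledged before the computation proceeds, in the manner of speed-independent circuits [9].

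## II. Asynchronous Imitation Dynamics

The $n$ agents are the nodes of a finite simple undirected graph. Let $\bar{\mathcal N}_i$ consist of agent $i$ and its neighbors. In a state $x\in\{A,B\}^n$, each agent earns the sum of its payoffs against its neighbors under the common matrix

$$
\pi=\begin{pmatrix}a&b\\c&d\end{pmatrix},
$$

whose first row and column correspond to $A$. At each time one agent $i$ is active. It switches if and only if some agent of the other strategy in $\bar{\mathcal N}_i$ earns strictly more than every agent of its own strategy in $\bar{\mathcal N}_i$. This is the imitation rule of [3]. An *equilibrium* is a state in which no agent would switch.

**Assumption 1.** Each agent is active infinitely often.

Put

$$p=a-b,\qquad q=c-d.$$

When an agent switches to $A$, its $A$-playing neighbors gain $p$ and its $B$-playing neighbors gain $q$. The matrix is *opponent coordinating* if $p>0>q$, and *weakly* so if $p\ge0\ge q$. Exchanging the names of the strategies replaces $(p,q)$ by $(-q,-p)$.

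Since payoffs are summed over neighborhoods of different sizes, the signs of the entries matter. For instance, if one row is positive and the other negative, only one strategy ever spreads.

**Definition 1.** The matrix $\pi$ is *admissible* if $a\ne b$, $c\ne d$, $a\ge0$, $d\ge0$, $a+d>0$, and each row has a positive entry.

This covers all positive matrices with $a\ne b$ and $c\ne d$. It also covers the usual normalization $a=1$, $d=0$ whenever $c>0$ and $b\ne1$.

A uniform reward $r\ge0$ adds $r$ to the first row, giving a matrix $\pi_r$. This preserves $p$, $q$ and admissibility. Write $\mathbf A$ and $\mathbf B$ for the two consensus states. A reward is *successful* if the network reaches $\mathbf A$ under every activation sequence.

**Problem 1 (Uniform reward control [3]).** Given a connected network with $n\ge2$ and a state $x(0)\ne\mathbf B$, find

$$r_0^*=\inf\{\rho\ge0:\text{ every } r>\rho\text{ is successful}\}.$$

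## III. Equilibrium Convergence

Let $\gamma$ be the infimum of the positive numbers that are integer combinations of $a,b,c,d$. For an integer matrix, $\gamma$ is the greatest common divisor of the entries. If two entries have an irrational ratio, then $\gamma=0$.

**Theorem 1.** Consider the conditions

- (C1) $b+c-a-d\le\gamma$;
- (C2) if $c>d$, then $a\ge c$ and $b\ge d$;
- (C3) if $b>a$, then $c\ge a$ and $d\ge b$.

If all three hold, every network reaches an equilibrium from every state under every activation sequence. If $\pi$ is admissible and one of them fails, some network has a state from which no activation sequence reaches an equilibrium.

For example, every network equilibrates under $\left(\begin{smallmatrix}4&2\\3&1\end{smallmatrix}\right)$, which is not opponent coordinating. Condition (C2) fails for the prisoner's dilemma, the snowdrift game, and the stag hunt with $a>c>d>b$.

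*Proof of sufficiency.* Suppose that the set $F$ of agents who switch infinitely often is nonempty. Discard an initial segment of time, so that only agents of $F$ switch and every remaining state recurs. Let $W=\bigcup_{i\in F}\bar{\mathcal N}_i$, and let $U$ be the largest payoff ever earned in $W$.

We claim that *if $p\ge0$, no $A$-player in $W$ ever earns $U$*. While such an agent $j$ earns $U$, nobody in $\bar{\mathcal N}_j$ can switch to $B$, since this would require a payoff above $U$ in $W$. So $j$ keeps playing $A$, and its payoff cannot fall. Hence nobody in $\bar{\mathcal N}_j$ ever switches to $B$ again, although $\bar{\mathcal N}_j$ meets $F$. This proves the claim.

If $p\ge0\ge q$, the claim and its mirror image show that nobody in $W$ earns $U$, a contradiction. Otherwise we may assume by symmetry that $q>0$. Then $q\ge\gamma$, so (C1) gives $p\ge q-\gamma\ge0$ and the claim applies.

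Thus some $j\in W$ at some time plays $B$ and earns $U$. This cannot hold at all times, since then nobody in $\bar{\mathcal N}_j$ could switch to $A$. As states recur, there is a step at which it becomes true.

*Case 1: agent $j$ switches to $B$ at that step.* By (C2), it earned at least $U$ as an $A$-player just before. This contradicts the claim.

*Case 2: a neighbor $s$ of $j$ switches.* The payoff of $j$ rises, so $s$ switches to $A$, and $j$ previously earned $U-q$. Agent $s$ imitates an $A$-player $i\in W$ who earned more than $U-q$, and hence at least $U-q+\gamma$. After the switch, $i$ earns at least $U-q+\gamma+p\ge U$. This also contradicts the claim.

So there are finitely many switches, and the final state is an equilibrium by Assumption 1. ∎

The converse, and the later sections, require networks with prescribed payoffs. Say that a strategy has an *advantage* if, against some $u$ neighbors playing $A$ and $v$ playing $B$, it earns a positive payoff that exceeds the payoff of the other strategy. A *design* is a graph with three kinds of agents:

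- A *hub* has an assigned strategy, which it is meant to keep.
- A *plain agent* may switch, and is meant to earn too little to matter.
- A *jumper* may switch, and is meant to matter only while it plays its assigned strategy. That strategy must have an advantage.

Plain agents and jumpers are called *free*. Each hub and jumper has a *level*, which prescribes its payoff under its assigned strategy relative to a common baseline. The level is a constant of our choice plus $p$ (for $A$) or $q$ (for $B$) times the number of its free neighbors playing $A$. In formulas for levels we may omit the contribution of one neighbor.

**Lemma 1.** Let $\pi$ be admissible. There are constants $C$, $\tau_0$ and $\theta\in(0,1/4]$ with the following property. Take a design with $n_0$ agents and levels in $[-\Lambda,\Lambda]$, and an integer $L\ge C(n_0+\Lambda)$. One can add $O(L)$ agents with assigned strategies, and edges incident to them, so that the following hold whenever the hubs and added agents play their assigned strategies.

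1. Each hub, and each jumper playing its assigned strategy, earns within $\tau_0$ of $L$ plus its level. This payoff lies between $(1-\theta)L$ and $(1+\theta)L$.
2. Every other payoff in the closed neighborhood of a free agent is at most $(1-2\theta)L$.
3. No hub or added agent would switch.

We call the payoffs in 2) *negligible* and the agents in 3) *pinned*.

*Proof.* By symmetry assume $a>0$. For each strategy $X$, add an $X$-*pool* of $\lceil C_0L\rceil$ agents and one $X$-*anchor*, all playing $X$. Join the $X$-anchor to the $X$-pool and to all $X$-hubs. If $d=0$, then $c>0$, and we also join the $B$-anchor to $\lceil2L/c\rceil$ agents of the $A$-pool.

Join each hub to agents of a pool against which it earns a positive amount. Join each jumper to a multiple of $(u,v)$ pool agents, where $(u,v)$ witnesses the advantage. Choosing these numbers gives 1) with a bounded error. For a large constant $C_0$ the pools suffice, the $A$-anchor earns at least $4L$, and the $B$-anchor earns at least $2L$.

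Plain agents and pool agents have degree at most $n_0+2$. Let $\alpha>\max(\beta,0)$, where $\alpha$ and $\beta$ are the two payoffs against $(u,v)$. A jumper playing its other strategy earns $(\beta/\alpha)L+O(n_0+\Lambda)$. So 2) holds for small $\theta$ and large $C$.

All agents except the anchors earn less than $2L$, and the anchors are not adjacent. An agent is adjacent to both only if $d=0$ and it belongs to the $A$-pool, and then the $B$-anchor earns less than $3L$. So the highest earner in the closed neighborhood of each pinned agent is its own anchor, which gives 3). ∎

We take $\tau_0$ to be at least three times every absolute entry of the matrix. We also choose the constants so that the estimates survive giving any agent three more neighbors. For an integer matrix with $(u,v)=(1,0)$, we can take $C_0=4$.

*Proof of necessity in Theorem 1.* Suppose first that (C1) fails. Then some integer combination $\lambda$ of the entries satisfies $0<\lambda<q-p$.

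Each row has a positive entry, so there is a positive real vector $\zeta$ with $a\zeta_1+b\zeta_2=c\zeta_3+d\zeta_4>0$. By Dirichlet's simultaneous approximation theorem, arbitrarily large multiples of $\zeta$ lie arbitrarily close to integer vectors. Adding a fixed integer representation of $\lambda$ gives arbitrarily large positive integers $u_1,v_1,u_2,v_2$ such that

$$\alpha=au_1+bv_1,\qquad\beta=cu_2+dv_2$$

are arbitrarily large and $0<\alpha-\beta<q-p$.

Join one plain agent $s$ to an $A$-hub and a $B$-hub. Add anchors and sufficiently large pools as in Lemma 1, choosing the hubs' neighbors so that they earn exactly $\alpha$ and $\beta$ when $s$ plays $B$. Then $s$ would switch to $A$. When it plays $A$, the hubs earn $\alpha+p<\beta+q$, so it would switch back. No reachable state is an equilibrium.

Now suppose that (C1) holds. By symmetry we may assume that (C2) fails. Then $q>0$ and $p\ge q-\gamma\ge0$, so $p>0$ by admissibility. Strategy $B$ has an advantage: use $(1,0)$ if $c>a$, and $(1,v)$ with large $v$ if $d>b$.

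Put $\lambda=\min(p,q)$. Choose $m'$ and then $m$ so that

$$qm'/2>2\tau_0,\qquad \lambda m/2>\max(p,q)\,m'+2\tau_0,$$

and let $Z=pm-\lambda m/2$. Take sets $Y,Y'$ of $m,m'$ plain agents, of whom $y,y'$ play $A$. Complete the design as follows and apply Lemma 1.

| Agent | Free neighbors | Level |
|---|---|---|
| $B$-jumper $s$ | $Y$ | $Z+qy$ |
| $A$-hub $h_1$ | $Y\cup Y'$ | $p(y+y')$ |
| $B$-hub $h_2$ | $Y'\cup\{s\}$ | $Z+qy'$ |
| $A$-hub $h_3$ | $s$ | $Z+qm'/2$ |

Consider a reachable equilibrium. Suppose that $s$ plays $B$. Its level exceeds that of $h_1$ by at least $\lambda m/2-pm'$, so $y=0$. Then $h_2$ earns more than $h_1$, so $y'=0$. But then $h_3$ earns more than both $s$ and $h_2$, and $s$ would switch.

Suppose that $s$ plays $A$. Its payoff is negligible, so $y=m$. Then $h_1$ earns more than $h_2$, so $y'=m'$. But then $h_2$ earns more than $h_3$, and again $s$ would switch. ∎

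Applying Theorem 1 to $\pi_r$ gives the exact reward needed to rule out perpetual fluctuation.

**Corollary 1.** Let $\pi$ be admissible, with $c>d$ and $a+d\ge b+c$. A uniform reward $r\ge0$ makes every network equilibrate if and only if $r\ge d-b$.

## IV. Control Through Uniform Rewards

In the next two theorems the matrix is fixed. The network and the initial state are the input.

**Theorem 2.** Let $\pi$ be rational and admissible. If $\pi$ is opponent coordinating, then $r_0^*$ can be computed in polynomial time. Otherwise, deciding whether $r_0^*\le\rho$ for a given rational $\rho$ is PSPACE-complete. In that case there is a constant $\hat r$ for which it is PSPACE-hard to distinguish between the following:

- every reward $r\ge\hat r$ is successful;
- for all $r$ in some interval $[\hat r,\hat r+\varepsilon_0]$ with $\varepsilon_0>0$, no activation sequence reaches $\mathbf A$.

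**Theorem 3.** Let $\pi$ be rational and admissible, with $c>d$.

1. If $d>0$, a number in $[r_0^*,\,(c/d)r_0^*+C_\pi]$ can be computed in polynomial time, where $C_\pi$ depends only on $\pi$.
2. For all constants $1\le\kappa'<c/d$ and $C'\ge0$, computing a number in $[r_0^*,\,\kappa'r_0^*+C']$ is PSPACE-hard. Here $c/d=\infty$ if $d=0$.

**Proposition 1.** If $a>b$ and $c>d$, the hardness statements in Theorems 2 and 3 hold even when $x(0)$ must be an equilibrium of the unrewarded game.

This section proves the algorithmic statements. Order states coordinatewise with $B<A$. Write $\pi\preceq\pi'$ if $a\le a'$, $b\le b'$, $c\ge c'$ and $d\ge d'$.

**Lemma 2.** Let $\pi\preceq\pi'$, where at least one of the matrices is weakly opponent coordinating. If $x(0)\le x'(0)$, then the respective trajectories under a common activation sequence satisfy $x(k)\le x'(k)$ for all $k$.

*Proof.* Let $f_i^\pi(x)$ be the strategy that agent $i$ would choose at $x$. Clearly $f_i^\pi(x)\le f_i^{\pi'}(x)$. For a weakly opponent-coordinating matrix, raising $x$ cannot lower the best $A$-payoff in a neighborhood or raise the best $B$-payoff. So its $f_i$ is nondecreasing, as in [3, Proposition 3]. Together these facts give $f_i^\pi(x)\le f_i^{\pi'}(x')$ whenever $x\le x'$, and the lemma follows by induction. ∎

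Following [3], call a reward *critical* if it is $0$ or makes some possible payoff of an $A$-player equal to some possible payoff of a $B$-player. There are $O(n^4)$ critical rewards, and the dynamics do not change between consecutive ones.

**Algorithm 1.**

1. Replace $\pi$ by the weakly opponent-coordinating matrix
$$\pi^-=\begin{pmatrix}a&\min(a,b)\\c&\max(c,d)\end{pmatrix}.$$
2. List its critical rewards $0=\rho_1<\dots<\rho_J$, and put $\rho_{J+1}=\infty$.
3. For one $r$ in each interval $(\rho_j,\rho_{j+1})$, start from $x(0)$. Perform switches to $B$ until none is available, and then switches to $A$ until none is available.
4. Return the least $\rho_j$ for which the result is $\mathbf A$.

**Proposition 2.** For rational $\pi$, Algorithm 1 runs in polynomial time and returns a number $r^+\ge r_0^*$. Equality holds if $\pi$ is weakly opponent coordinating. If $d>0$ and $\kappa=\max(1,c/d)$, then

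$$r^+\le\kappa r_0^*+C_\pi,\qquad C_\pi=\max\{0,\ (\kappa-1)a,\ \kappa b-\min(a,b)\}.$$

*Proof.* We first show that step 3 tests whether $r$ is successful for $\pi^-$. Let $x^-$ and $x^+$ be the states after its two phases, each of which has at most $n$ switches. At $x^-$ nobody would switch to $B$. By monotonicity of the $f_i$, switches to $A$ preserve this property. Hence $x^+$ is an equilibrium, and $r$ is unsuccessful if $x^+\ne\mathbf A$.

For the same reason, every trajectory from $x^-$ is nondecreasing and ends at an equilibrium $y\ge x^-$. Induction along the second phase gives $y\ge x^+$. So if $x^+=\mathbf A$, every trajectory from $x^-$ reaches $\mathbf A$. By Lemma 2, so does every trajectory from $x(0)\ge x^-$.

Lemma 2 also shows that success for $\pi^-$ is monotone in $r$, and large rewards succeed because the network is connected. Thus $r^+$ solves Problem 1 for $\pi^-$. Since $\pi^-_r\preceq\pi_r$, we have $r^+\ge r_0^*$. If $\pi$ is weakly opponent coordinating, then $\pi^-=\pi$.

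Finally, let $r$ be successful for $\pi$, and let $r'\ge\kappa r+C_\pi$. The matrix $\kappa\pi_r$ has the same dynamics as $\pi_r$, and $\kappa\pi_r\preceq\pi^-_{r'}$. So $r'$ is successful for $\pi^-$. Letting $r$ decrease to $r_0^*$ gives the bound. ∎

## V. Networks That Evaluate Quantified Formulas

We reduce from deciding the truth of a formula

$$\Phi=Q_{\nu-1}\sigma_{\nu-1}\cdots Q_1\sigma_1\ \varphi(\sigma),$$

where $Q_i\in\{\forall,\exists\}$ and $\varphi$ is a conjunction of nonempty clauses. This problem is PSPACE-complete [10].

### A. Ranked Circuits

A *ranked circuit* has gates $1,\dots,N$. Each gate $g$ has a state $z_g\in\{0,1\}$ and a delayed output $v_g\in\{0,1\}$. It has at least one *blocking set*, which is a nonempty set of other gates. Some blocking sets are also *resetting*, and these may contain only gates higher than $g$. A set is *live* if $v_h=1$ for all its members $h$. The transitions are:

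- $v_g$ takes the value $z_g$, if they differ;
- $z_g$ turns on, if no blocking set of $g$ is live;
- $z_g$ turns off, if some resetting set of $g$ is live.

A *run* is a maximal sequence of transitions.

**Lemma 3.** From $\Phi$ one can construct in polynomial time a ranked circuit, an initial configuration with $v=z$, and an output gate that is initially off and has no resetting set, such that:

1. every run is finite;
2. in every run, $z_g$ changes only when $v_g=z_g$;
3. the output gate turns on in every run if $\Phi$ is true, and in no run otherwise.

*Proof.* We first describe a process on assignments. Add a bit $\sigma_\nu$, regarded as universal, and start from $\sigma=0$. A *move at position $i$* sets $\sigma_i=1$ and clears all lower bits. It requires that $\sigma_\nu=\sigma_i=0$, and that $\sigma_j=1$ for all $j<i$ with the same quantifier as $i$.

For universal $i$ there is one move, which also requires $\varphi(\sigma)$ to be true. For existential $i$ there is one move per clause, which also requires that clause to be the first false one. The condition of each move is a conjunction of clauses, and at most one move applies to any $\sigma$. Every move increases $\sigma$ as a binary number, so the process terminates.

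We claim the following for $0\le i<\nu$. If the lowest $i$ bits and $\sigma_\nu$ are zero, and the process continues until no move at a position $\le i$ applies, then $\varphi(\sigma)$ equals the value of $Q_i\sigma_i\cdots Q_1\sigma_1\varphi$ under the unchanged higher bits.

This is trivial for $i=0$. For the inductive step, the process first evaluates the branch $\sigma_i=0$. A move at position $i$ then applies exactly when that branch is true and $Q_i=\forall$, or false and $Q_i=\exists$. In these cases the value is that of the branch $\sigma_i=1$, which is evaluated next. In the other cases the first branch already gives the value. This proves the claim. Hence $\sigma_\nu$ is eventually set if and only if $\Phi$ is true.

The circuit has gates $0_i$ and $1_i$ for each bit, and a gate $\mu$ for each move. Rank them as

$$0_\nu<\dots<0_1<\{\text{moves at }1\}<1_1<\dots<\{\text{moves at }\nu\}<1_\nu.$$

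| Gate | Resetting sets | Other blocking sets |
|---|---|---|
| $0_i$ | $\{\mu,0_1,\dots,0_{i-1}\}$ for each $\mu$ at $i$ | $\{1_i\}$; $\{\mu\}$ for each $\mu$ at $i$ |
| $1_i$ | $\{\mu\}$ for each $\mu$ at a position above $i$ | $\{0_i\}$ |
| $\mu$ at $i$ | $\{1_i\}$ | $\{\mu'\}$ for each $\mu'\ne\mu$; for each clause in the condition of $\mu$, the set of bit values that falsifies it |

The *clean configuration* for $\sigma$ has $v=z$, and exactly the gates representing the bit values of $\sigma$ are on. Start from the clean configuration for $0$. The output gate is $1_\nu$.

In a clean configuration, the only possible transition turns on the applicable move $\mu$, if there is one. Let $i$ be its position. Next $v_\mu$ turns on, which blocks all other moves. The table then permits exactly the following.

1. For each $j<i$ with $\sigma_j=1$, gate $1_j$ turns off, its output follows, gate $0_j$ turns on, and its output follows. These chains may interleave.
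2. When all the chains are complete, $0_i$ turns off and its output follows.
3. Gate $1_i$ turns on and its output follows.
4. Gate $\mu$ turns off and its output follows.

The result is the clean configuration for the next assignment. All three assertions follow. ∎

### B. Simulation by Imitating Agents

Fix an admissible matrix that is not opponent coordinating and in which $A$ has an advantage. Thus $p,q\ne0$, and $q>0$ or $p<0$. All jumpers below are $A$-jumpers. Fix a constant tolerance $\tau\ge\tau_0$ and define

$$
\xi=\Big\lceil\frac{2\tau}{\min(|p|,|q|)}\Big\rceil+1,\qquad w=50N\xi^2,\qquad H=w\max(|p|,|q|),
$$

$$
m=\lceil(15N+10)H/|q|\rceil,\qquad \ell_g=(5N+10g)H.
$$

Gate $g$ is represented by a jumper, called its *head*, and three layers. Layers 1 and 2 have $w$ plain agents each, of whom $y_1$ and $y_2$ play $A$. Layer 3 has $m$ jumpers.

A layer-3 agent is *high* if it plays $A$ and $q>0$, or plays $B$ and $q<0$. Otherwise it is *low*. Let $\delta_g$ be $|q|$ times the number of low agents, and put $\delta(S)=\sum_{h\in S}\delta_h$. A $B$-hub joined to the third layers of the gates in $S$ can therefore be given any level of the form $\text{constant}-\delta(S)$.

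Writing $\ell=\ell_g$, the design for gate $g$ is as follows.

- **Head.** It is joined to layer 1 and has level $\ell+6H+py_1$. It has a private $A$-hub of level $0$, called its *trigger*. For each blocking set $S$ it has a $B$-hub of level $5NH-\delta(S)$. For each resetting set $S$ it has a further $B$-hub of level $\ell+8H-\delta(S)$.
- **Layer 1.** Each agent has a private $B$-hub of level $\ell+4H$.
- **Layer 2.** One shared hub is joined to layers 1 and 2. If $q>0$, it is a $B$-hub of level $\ell+2H+q(y_1+y_2-w)$. Otherwise $p<0$, and it is an $A$-hub of level $\ell+2H+p(y_1+y_2-w)$. Each layer-2 agent has a private hub of the opposite strategy, of level $\ell+2H$.
- **Layer 3.** Each agent has level $\ell+|q|w/4$ and a private $A$-hub of level $\ell-|q|w/4$. It also has its own $B$-hub, which is joined to all of layer 2 and has level $\ell+q(y_2-w/2)$.

Read a circuit configuration from the network by setting $z_g=1$ when the head plays $A$, and $v_g=1$ when $\delta_g<4H$. A gate that is initially on starts with $(z_g,y_1,y_2,\delta_g)=(1,w,0,0)$. The others start with $(0,0,w,|q|m)$.

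**Proposition 3.** Apply this design to the circuit of Lemma 3. Suppose that the pinned agents keep their strategies, that the payoffs in Lemma 1(1) are within $\tau$ of $L$ plus their levels, and that the negligible payoffs stay below them. If every free agent is active infinitely often, then the successive changes of $(z,v)$ form a run of the circuit.

*Proof.* A level difference above $2\tau$ decides a comparison of payoffs. We derive four rules for an active agent.

**(R1)** A layer-1 agent adopts the strategy of its head. Indeed, an $A$-playing head has level at least $\ell+5H$, while the shared hub has level in $[\ell+H,\ell+3H]$.

**(R2)** A layer-2 agent adopts $A$ if $y_1+y_2\le w-\xi$, and $B$ if $y_1+y_2\ge w+\xi$. The hubs of layer 3 do not interfere, since their levels are at most $\ell+H/2$.

**(R3)** A layer-3 agent becomes high only if $y_2<w/4+\xi$, and does so if $y_2\le w/4-\xi$. It becomes low only if $y_2>3w/4-\xi$, and does so if $y_2\ge3w/4+\xi$. To see this, compare its $B$-hub with its $A$-hub when it plays $B$, and with its own level when it plays $A$. The hubs belonging to other heads do not interfere: by the rank condition, their levels are at most $\ell-2H$.

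**(R4)** A head switches only when the circuit permits the corresponding transition. A switch to $A$ requires $\delta(S)>5NH-2\tau>4NH$ for every blocking set $S$, so none is live. A switch to $B$ requires $\delta(S)<3H+2\tau<4H$ for some resetting set $S$, which is then live.

Conversely, if every $\delta_h$ is $0$ or $|q|m$, a permitted switch of a head does occur. When no blocking set is live, all its $B$-hubs have level at most $-2H$. When a resetting set is live, one of them has level $\ell+8H$.

Call a gate *settled* if

$$z_g=v_g=1,\quad y_1\ge2w/3,\quad y_2\le w/2,$$

or

$$z_g=v_g=0,\quad y_1\le w/3,\quad y_2\ge w/2.$$

A settled gate stays settled until its head switches. In the first case, $y_1$ cannot decrease by (R1). By (R2), $y_2$ can increase only while $y_2<w/3+\xi$. By (R3), no layer-3 agent becomes low. The second case is symmetric.

Now suppose that the head of a settled gate switches to $A$, and consider the period until it switches again. No layer-3 agent becomes high until $y_2$ first drops below $w/4+\xi$. At that step, (R2) gives

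$$y_1>3w/4-2\xi-1\ge2w/3.$$

From then on, as above, $y_1\ge2w/3$, $y_2\le w/2$, and no layer-3 agent becomes low. So $v_g$ changes at most once, to $1$, and the gate is then settled. A switch to $B$ is symmetric.

All gates start settled. By induction on time, every change of $(z,v)$ is a circuit transition, and every gate with $v_g=z_g$ is settled. Here (R4) and Lemma 3(2) ensure that only heads of settled gates switch.

By Lemma 3(1), $(z,v)$ is eventually constant. If finally $z_g=1$, then (R1)–(R3) successively give $y_1=w$, $y_2\le\xi$ and $\delta_g=0$ for all large times. If finally $z_g=0$, they give $y_1=0$, $y_2\ge w-\xi$ and $\delta_g=|q|m$. Thus $v=z$, and by the converse of (R4) no transition remains possible. ∎

This already gives an asynchronous counterpart of [8], on general graphs and for a much wider class of games.

**Corollary 2.** Fix a rational admissible matrix with unequal rows that is not opponent coordinating. Deciding whether a given agent ever switches is PSPACE-hard, even when the answer is the same for all activation sequences.

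*Proof.* By symmetry assume $a>0$. Against $(u,1)$ with $u$ large, the two strategies earn different payoffs and $A$ earns a positive one. So one strategy has an advantage. Name it $A$, and apply Lemma 1 and Proposition 3 to the head of the output gate. ∎

## VI. Hardness of Uniform Reward Control

### A. The Common Construction

Let $\pi$ be rational, admissible and not opponent coordinating. Scale it to have integer entries. Put $e=\max(c,d)\ge1$, fix a rational $\varepsilon\in(0,1]$, and let $\eta=\varepsilon/(8e)$.

Choose a large integer constant $\hat r$, independent of $\Phi$. In $\pi_{\hat r}$, strategy $A$ has an advantage with $(u,v)=(1,0)$. Take the design of Section V for $\pi_{\hat r}$, with $\tau=25\tau_0$. Add two hubs of level $-3\tau_0$: a $B$-hub joined to the output head, called the *floor*, and an $A$-hub called the *sensor*.

Apply Lemma 1 with pools of size $4L$, joining the $A$-hubs and jumpers to the $A$-pool. Take $L$ polynomial in the size of $\Phi$ and sufficiently large. All $A$-hubs and jumpers then have degree between $D/2$ and $2D$, where $D=L/(a+\hat r)$. Put $\Delta=12\tau_0/D$.

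Add three agents $s,t,h$, initially playing $B$:

- Join $s$ to the sensor, to $t$ and to $h$.
- Join $t$ and $h$ to the $B$-anchor.
- Join each of $s$ and $t$ to $\lceil\eta L\rceil$ agents of the pool against which $B$ earns $e$.
- Give $h$ another $M=\lfloor L/e\rfloor-2$ neighbors, specified below.

As $B$-players, $s$ and $t$ earn at most $\varepsilon L/4$, and $h$ earns at most $L$. We use two versions of this network.

**Version I.** The $M$ neighbors of $h$ are pool agents against which $B$ earns $e$. Agent $s$ is also joined to the output head.

**Version II** (for $c>d$). The $M$ neighbors of $h$ are new agents, called the *pump*, who initially play $B$. Arrange them in a cycle and join each to the $\lceil3D/4\rceil$ nearest on either side. Join one of them to the output head. For large $\hat r$, a pump agent earns at most $L/2$ when playing $B$. When playing $A$ under the reward $\hat r$, it earns between $1.4L$ and $1.6L$.

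**Lemma 4.** In both versions, the following hold for $r\ge\varepsilon\hat r$.

1. The network reaches $\mathbf A$ if and only if $s$ switches.
2. If $r>\hat r+\Delta$, then $s$ switches.
3. If $r\le\hat r+\Delta$, then $t$, $h$ and the pinned agents keep their strategies until $s$ switches. If $\Phi$ is false, the output head does not switch before $s$.
4. If $\Phi$ is true and $\hat r\le r\le\hat r+\Delta$, then $s$ or the output head eventually switches, even if $s$ is never activated.

*Proof.* There are at most $10L$ agents, so no $B$-player ever earns more than $10eL$. Call an agent *large* if its degree is at least $\eta L$. The anchors, the $B$-hubs and $s,t,h$ are large. For large $\hat r$, a large $A$-player earns at least

$$(\varepsilon\hat r+\min(a,b))\,\eta L>10eL.$$

Such an agent never switches, and its neighbors choose $A$ whenever they are active. In particular, the pinned $A$-players never switch.

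If $s$ switches, then $t$, the $B$-anchor, and all neighbors of that anchor successively adopt $A$ for good. Every remaining agent is adjacent to a $B$-hub or to $h$, and follows. This proves 1).

If $r>\hat r+\Delta$, the sensor earns at least $L-4\tau_0+\Delta D/2>L$. No $B$-player in $\bar{\mathcal N}_s$ earns more than $L$. This proves 2).

Let $r\le\hat r+\Delta$. While $s$, $t$, $h$ and the pinned agents have their initial strategies, the $B$-anchor earns at least $2L$ and every non-anchor earns less. So neither the $B$-anchor nor any of its $B$-playing neighbors switches before $s$.

If $|r-\hat r|\le\Delta$, the payoffs of hubs and jumpers are within $\tau_0+2D\Delta=\tau$ of their prescribed values. Until $s$ or the output head switches, that head's added neighbor ($s$ or a pump agent) plays $B$ and has a negligible payoff. So the proof of Proposition 3 applies, except that the floor might prevent the output head from switching. For $r\ge\hat r$ it does not, because the trigger earns at least $L-\tau_0$ and the floor at most $L-2\tau_0$. This proves 4), and 3) in this range of $r$.

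If $r<\hat r-\Delta$, the output trigger earns at most $L-5\tau_0$ and the floor at least $L-4\tau_0$. So the output head cannot switch before $s$, which completes 3). ∎

### B. Exact Optimization

*Proof of Theorem 2.* The polynomial case is Proposition 2.

For membership in PSPACE, note that a reward is unsuccessful exactly when some reachable state other than $\mathbf A$ lies on a closed walk of the dynamics that activates every agent. This can be checked in nondeterministic polynomial space, hence in polynomial space [11]. It suffices to check the critical rewards above $\rho$ and one reward in each interval into which they divide $(\rho,\infty)$.

For hardness, use Version I with $\varepsilon=1$. Suppose that $\Phi$ is true and $r\ge\hat r$. If $s$ never switched, then by Lemma 4 the output head would switch to $A$. It has no resetting hub, so it would keep playing $A$ and earn more than $L$. Then $s$ would imitate it. Hence $s$ switches, and $r$ is successful.

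Suppose that $\Phi$ is false and $\hat r\le r\le\hat r+\tau_0/(4D)$. Until $s$ switches, the output head plays $B$, the sensor earns at most $L-3\tau_0/2$, and $h$ earns at least $eM\ge L-\tau_0$. So $s$ never switches, and $r_0^*>\hat r$. ∎

### C. Approximation

*Proof of Theorem 3.* Part 1 is Proposition 2. For part 2, choose $\varepsilon$ and then $\hat r$ so that

$$\kappa'(d/c+\varepsilon)\hat r+C'<\hat r,$$

and use Version II. It suffices to show that $r_0^*\ge\hat r$ if $\Phi$ is true, and that $r_0^*\le(d/c+\varepsilon)\hat r$ if $\Phi$ is false.

Let $\Phi$ be true and $r=\hat r$. Activate all agents except $s$ cyclically. By Lemma 4 the output head switches to $A$, and it stays there. No $B$-player in the closed neighborhood of a pump agent earns more than $L$. So the whole pump adopts $A$ in finite time and keeps it.

From then on, $h$ earns at least $cM\ge L-\tau_0$, while the sensor earns at most $L-2\tau_0$. Continue with any sequence satisfying Assumption 1. Agent $s$ never switches, so $\hat r$ is unsuccessful and $r_0^*\ge\hat r$.

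Let $\Phi$ be false and $r\ge(d/c+\varepsilon)\hat r$, and suppose that $s$ never switches. By Lemma 4, $h$ and the output head keep playing $B$, and hence so does the pump. Thus $h$ earns at most $dL/c$. For large $\hat r$ and $L$, the sensor earns at least

$$
\frac{r+\min(a,b)}{\hat r+\max(a,b)}\,(L-4\tau_0)\ \ge\ \Big(\frac dc+\frac\varepsilon2\Big)L.
$$

This exceeds the payoffs of $h$, $s$ and $t$, the only $B$-players in $\bar{\mathcal N}_s$. So $s$ switches, a contradiction. Hence $r$ is successful. ∎

### D. Starting at an Equilibrium

*Proof of Proposition 1.* Here $p,q>0$. We start all free agents at $B$ and let the network initialize its own circuit. Call the gates $0_i$ *initial* and the others *waiting*. Enlarge the design as follows before applying Lemma 1.

Add a jumper, the *starter*, joined to $m_0=\lceil Nqm/p\rceil$ new plain agents, of whom $y_0$ play $A$. Its level is $\ell_N+2H+py_0$. Give each new plain agent a private $B$-hub of level $\ell_N+H$. Join all these plain agents to the triggers and the layer-3 $A$-hubs of the waiting gates, and lower the levels of those hubs by $p(m_0-y_0)$. The new plain agents copy the starter. While $y_0=0$, no head or layer-3 agent of a waiting gate can switch to $A$.

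Let $\Theta$ count the $B$-players in layers 1 and 3 of the initial gates and in layer 2 of the waiting gates. Give the starter the following hubs, each also joined to the agents on whom its level depends:

- an $A$-hub of level $p(4N\xi-\Theta)$;
- a $B$-hub of level $0$;
- for each initial gate, a $B$-hub of level $q(y_2-w/4)$.

These levels are at most $H$, so they do not affect (R1)–(R3) and cannot switch the starter back.

Assume the hypotheses of Proposition 3. Before the starter switches, no initial gate is blocked or reset, because each of its blocking sets contains a waiting gate. If the starter never switched, the initial gates would therefore turn on. Eventually we would have $\Theta\le N\xi$, and $y_2\le\xi$ in every initial gate, forcing the starter to switch.

Conversely, when the starter switches, comparison of its hubs gives $\Theta<5N\xi\le w/10$. Since $p\le\xi q$, it also gives, for every initial gate,

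$$q(y_2-w/4)<4N\xi p+2\tau\le qw/10.$$

So at that moment all initial gates are settled and on, and all waiting gates are settled and off. Afterwards $y_0$ increases to $m_0$. Meanwhile the lowered hubs can only delay switches of jumpers to $A$. Thus the necessary conditions in (R3) and (R4) hold throughout, and the sufficient ones hold eventually. The proofs of Proposition 3, Lemma 4 and both theorems therefore apply.

It remains to check that the initial state is an equilibrium for $r=0$. Since $a\ge1$, the $A$-anchor still earns at least $4L$. So the anchors hold the pinned agents, $t$ and $h$ as before. Every other $A$-player earns at most $2aD$, which is less than $\varepsilon L/8$ for large $\hat r$. Each free agent of the design has a $B$-hub earning at least $L/2$. Agent $s$ earns at least $c\eta L=\varepsilon L/8$, and pump agents have no $A$-playing neighbor. Hence nobody would switch. ∎

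## VII. Concluding Remarks

For homogeneous imitators with an admissible payoff matrix, convergence and tractable control have different boundaries. Every network equilibrates exactly under (C1)–(C3). Unless P = PSPACE, the optimal uniform reward from a given state can be found efficiently exactly under opponent coordination. When $c>d>0$, replacing the game by a pessimistic, weakly opponent-coordinating one gives the best approximation factor available in polynomial time.

In both reductions, failure is caused by a finite activation sequence after which $\mathbf A$ is unreachable. The hardness results therefore also hold when agents are activated independently and uniformly at random, with success meaning that $\mathbf A$ is reached with probability one.

Several cases remain open. The negative results do not cover inadmissible matrices, and hardness from an equilibrium is proved only for $a>b$ and $c>d$. The constructions also use large and unequal degrees, so better guarantees may be possible on regular or bounded-degree networks.
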